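\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Hone}{\mathcal{H}^1}
\newcommand{\bu}{\mathbf{u}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The sharp gap between maps with prescribed singularities and Gilbert--Steiner networks in dimension $d\ge3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the single-sink Gilbert--Steiner cost, with exponent $\alpha$, of $n$ points in $\R^d$ with the least $\ell^{1/\alpha}$-coupled $(d-1)$-Dirichlet energy of maps into $(\Sp^{d-1})^{n-1}$ that are singular at those points. Baldo, Le, Massaccesi and Orlandi identified the cost with the infimum of related energies, assuming that a calibration exists. We determine how much is lost without this assumption when $d\ge3$. The largest ratio of cost to energy has order exactly $(\log n)^{1/d}$ for $0<\alpha\le1-1/d$, and is bounded for every other $\alpha\in[0,1]$. For $0<\alpha<1-1/d$ the upper bound comes from a sharp Lorentz-type inequality whose constant does not depend on $n$. If the points lie in a hyperplane, the ratio is bounded for every $\alpha$.
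\end{abstract}

\section{Introduction}

Brezis, Coron and Lieb \cite{BCL} proved that the least $(d-1)$-Dirichlet energy of a map $\R^d\to\Sp^{d-1}$ with given point singularities is a fixed multiple of the length of a minimal connection. Almgren, Browder and Lieb \cite{ABL} explained this identity through the coarea formula and the Plateau problem. Baldo, Le, Massaccesi and Orlandi \cite{BLMO} found a counterpart for branched transport, with a product of spheres as the target. Their identity requires a calibration. The purpose of this paper is to find out how much of it holds unconditionally.

Fix $\alpha\in[0,1]$ and distinct points $P_1,\dots,P_n\in\R^d$, with $d,n\ge2$. We call $P_1,\dots,P_{n-1}$ the sources and $P_n$ the sink. A \emph{network} is a union $L=\bigcup_{i<n}\lambda_i$ of simple rectifiable arcs, where $\lambda_i$ joins $P_i$ to $P_n$. Its multiplicity is $\theta=\sum_i\mathbf 1_{\lambda_i}$. The Gilbert--Steiner problem, which for $\alpha=0$ is the Steiner tree problem, is
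\[
\inf\Big\{I_\alpha(L)=\int_L\theta^\alpha\,d\Hone:\ L\text{ is a network}\Big\}.\leqno{(I)}
\]
Let $\alpha_{d-1}$ be the area of $\Sp^{d-1}$. Let $H_i$ be the set of maps in $W^{1,d-1}_{\rm loc}(\R^d;\Sp^{d-1})$ which are constant outside some ball and have distributional Jacobian $\frac{\alpha_{d-1}}{d}(\delta_{P_i}-\delta_{P_n})$. With $\psi$ the $\ell^{1/\alpha}$ norm on $\R^{n-1}$, the harmonic problem is
\[
\inf\Big\{\HH(\bu)=\int_{\R^d}\psi\big(|\nabla u_1|^{d-1},\dots,|\nabla u_{n-1}|^{d-1}\big)\,dx:\ \bu\in H_1\times\dots\times H_{n-1}\Big\}.\leqno{(H)}
\]
Put $\kappa_d=(d-1)^{(d-1)/2}\alpha_{d-1}$. The dipole construction in \cite[Section 4, Steps 1--2]{BLMO} gives, for every configuration,
\begin{equation}\label{dipole}
\inf\HH\le\kappa_d\inf I_\alpha .
\end{equation}

Marchese and Massaccesi \cite{MM1,MM2} showed that $\inf I_\alpha$ is the least mass $\inf\MM$ of an integral current with coefficients in $\mathbb Z^{n-1}$ and boundary $\sum_ie_i(\delta_{P_i}-\delta_{P_n})$. Let $\inf\NN$ be the corresponding infimum among normal currents with coefficients in $(\R^{n-1},\psi)$. For the energies $\EE$ that are \emph{suitably related} to $\MM$ and $\HH$ (see Section \ref{maps}), it is proved in \cite{BLMO} that
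\begin{equation}\label{chain}
\alpha_{d-1}\inf\NN\le\inf\EE\le\alpha_{d-1}\inf\MM,
\end{equation}
with equalities when an optimal network has a calibration. The general case is left open in \cite[Remark 2]{BLMO}.

Calibrations need not exist. For $d=2$ and $\alpha=0$ the regular pentagon is a counterexample \cite{BO,CP}, and Canevari and Le \cite{CL} deduced that the second inequality in \eqref{chain} can be strict in that case. They also proved that for $d=2$ a natural energy comparable to $\HH$ gives equality in the first one. The unconditional converses of \eqref{dipole} that we know of in the literature lose a power of $n$. Applying \cite{BCL} to each component gives $\kappa_d\inf I_\alpha\le(n-1)^{1-\alpha}\inf\HH$, and factors of the same order appear in \cite[Theorems A and C]{CL}, for torus-valued maps with general singular sets.

Our main result gives the exact order of the loss. Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and $\alpha$. Set
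\[
\Gamma(n)=\sup_{P_1,\dots,P_n}\ \frac{\inf I_\alpha}{\inf\HH}.
\]

\begin{theorem}\label{main}
Let $d\ge3$ and $n\ge2$.
\begin{enumerate}
\item[(i)] If $0<\alpha\le1-1/d$, then $c(\log n)^{1/d}\le\Gamma(n)\le C(\log n)^{1/d}$. The ratio is at least $c(\log n)^{1/d}$ on a nonempty open set of configurations.
\item[(ii)] If $\alpha=0$ or $1-1/d<\alpha\le1$, then $c\le\Gamma(n)\le C$.
\end{enumerate}
\end{theorem}

The exponent $1/d$ is the same for all $\alpha$ in (i). The reason is an inequality in which $n$ does not appear. For $\alpha>0$ and $r\ge1$ define the Lorentz-type cost
\[
I_{\alpha,r}(L)=\Big(\int_0^\infty\big(m^\alpha\,\Hone(\{\theta\ge m\})\big)^r\,\frac{dm}m\Big)^{1/r},
\]
so that $I_\alpha=\alpha I_{\alpha,1}$. The energy controls this cost at the isoperimetric exponent, and at no smaller one.

\begin{theorem}\label{lorentz}
Let $d\ge3$ and $0<\alpha<1-1/d$. For every configuration and every $\bu\in H_1\times\dots\times H_{n-1}$ there is a network $L$ with
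\[
I_{\alpha,\,d/(d-1)}(L)\le C\,\HH(\bu).
\]
If $d/(d-1)$ is replaced by any $r\in[1,d/(d-1))$, this fails for every constant independent of $n$.
\end{theorem}

One spare dimension removes the gap. For instance, maps $\R^3\to(\Sp^2)^{n-1}$ recover the cost of every planar problem up to a constant. By Proposition \ref{examples} below, maps $\R^2\to(\Sp^1)^{n-1}$ do not when $0<\alpha\le1/2$.

\begin{theorem}\label{flat}
Let $d\ge3$ and $\alpha\in[0,1]$. If $P_1,\dots,P_n$ lie in an affine hyperplane, then
\[
c\inf I_\alpha\le\inf\HH\le\kappa_d\inf I_\alpha .
\]
\end{theorem}

Suitably related energies comparable to $\HH$ exist (Lemma \ref{Estar}). For them, neither inequality in \eqref{chain} can be reversed in general, even up to a constant.

\begin{corollary}\label{cor}
Let $d\ge3$, and let $\EE$ be a suitably related energy with $c\,\HH\le\EE\le C\,\HH$.
\begin{enumerate}
\item[(i)] If $0<\alpha\le1-1/d$, then $\inf\MM\le C(\log n)^{1/d}\inf\EE$ for every configuration, and $\inf\MM\ge c(\log n)^{1/d}\inf\EE$ on a nonempty open set of configurations. For large $n$, no configuration in this set has a calibrated minimizer.
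\item[(ii)] If $0<\alpha\le1-1/(d-1)$, then for every $n$ there is a configuration with $\inf\EE\ge c(\log n)^{1/(d-1)}\inf\NN$.
\end{enumerate}
\end{corollary}

\begin{remark}
For $0<\alpha<1-1/d$, the upper bounds do not pass through normal currents. We mollify each $u_i$ at all scales and follow the set where the mollification is far from the sphere. This device is familiar from the study of Sobolev maps; see for instance \cite{BBM}. We then organize the resulting chains of cubes by a corona decomposition in the style of David and Semmes \cite{DS}. The hypothesis $d\ge3$ enters through the maximal theorem in $L^{d-1}$.

We also use the dyadic irrigation trees of Xia \cite{Xia} (see also \cite{BCM}), and the representation of a concave cost by truncated linear ones, as in Goel and Estrin \cite{GE}. For $\alpha=1-1/d$ our example is the uniform grid. Its logarithmically divergent cost is known, and was used for another purpose by Bethuel \cite{Be} and by Detaille and Van Schaftingen \cite{DVS}. For smaller $\alpha$ we superpose grids carrying different masses.
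\end{remark}

Section \ref{prelim} fixes the notation and collects elementary estimates. Section \ref{secex} contains the examples. In Section \ref{secnet} we build networks out of maps, and in Section \ref{secproof} we prove the results stated above.

\section{Preliminaries and notations}\label{prelim}

Dyadic cubes are half-open. A cube $Q$ has side $\ell_Q$ and centre $x_Q$, and $tQ$ is the concentric cube of side $t\ell_Q$. The mean of $f$ over $E$ is $\langle f\rangle_E$. We put
\[
\sigma=\frac{d-1}{\alpha}\in[d-1,\infty],\qquad \beta=\frac d\sigma=\frac{\alpha d}{d-1}.
\]
Thus $\alpha<1-1/d$ is equivalent to $\sigma>d$, and to $\beta<1$. Given $\bu$, we write
\[
G=\big\|(|\nabla u_1|,\dots,|\nabla u_{n-1}|)\big\|_{\ell^\sigma},\qquad\text{so that}\qquad \HH(\bu)=\int_{\R^d}G^{d-1}\,dx .
\]

\subsection{Jacobians and energies}\label{maps}

For a bounded map $v\in W^{1,d-1}_{\rm loc}(\R^d;\R^d)$, the $k$-th component of the pre-Jacobian $jv$ is the determinant of $\nabla v$ with its $k$-th column replaced by $v$. The distributional Jacobian is $\frac1d\operatorname{div}jv$. It equals $\det\nabla v$ when $v$ is smooth.

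If $v\in H_i$, then $|jv|\le c_d|\nabla v|^{d-1}$ with $c_d=(d-1)^{-(d-1)/2}$ \cite{BCL,ABL}. In particular $jv$ is integrable with compact support. By mollifying the test function we obtain
\begin{equation}\label{jac}
-\int_{\R^d}\nabla\varphi\cdot jv\,dx=\alpha_{d-1}\big(\varphi(P_i)-\varphi(P_n)\big)\qquad\text{for every Lipschitz }\varphi .
\end{equation}
Taking for $\varphi$ a truncation of $|x-P_i|$ gives
\begin{equation}\label{annulus}
\int_{\{a<|x-P_i|<b\}}|\nabla v|^{d-1}\,dx\ge\kappa_d(b-a)\qquad\text{for }0<a<b\le|P_i-P_n| .
\end{equation}

The field $\mathbf{ju}=(ju_1,\dots,ju_{n-1})$ is a normal current. Its mass is at most $\int|\mathbf{ju}|_{m,\psi}\,dx$, where $|\xi|_{m,\psi}=\inf\{\sum_l\psi(z_l)|\tau_l|:\xi=\sum_lz_l\otimes\tau_l\}$. Decomposing along the coordinate directions of $\R^d$ gives
\begin{equation}\label{nuclear}
|\mathbf{ju}|_{m,\psi}\le d\,c_d\,G^{d-1},\qquad\text{and hence}\qquad\inf\NN\le C\inf\HH .
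\end{equation}
The second inequality holds because, by \eqref{jac}, $-\mathbf{ju}/\alpha_{d-1}$ is a competitor for $\inf\NN$.

Following \cite[Definition 13]{BLMO}, an energy $\EE$ is \emph{suitably related} to $\MM$ and $\HH$ if it has three properties. First, $\MM(\mathbf{ju})\le\EE(\bu)$. Second, it is at most $c_d\HH$ on every open set where some components of $\bu$ coincide and the others are constant. Third, for a single component it is the harmonic energy $c_d\int|\nabla u|^{d-1}$.

\begin{lemma}\label{Estar}
The energy $\EE_*(\bu)=\int_{\R^d}\max\{|\mathbf{ju}|_{m,\psi},\,c_dG^{d-1}\}\,dx$ is suitably related to $\MM$ and $\HH$, and $c_d\HH\le\EE_*\le d\,c_d\HH$.
\end{lemma}

\begin{proof}
The bounds follow from \eqref{nuclear}, and the first property is clear. Where the components with index in a set $A$ equal $v$ and the others are constant, we have $|\mathbf{ju}|_{m,\psi}\le(\#A)^\alpha|jv|\le c_dG^{d-1}$. This gives the other two properties.
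\end{proof}

\subsection{Pipes and networks}

\begin{definition}
A \emph{pipe} is a segment $e$, of length $|e|$, together with a nonempty set of labels $A_e\subset\{1,\dots,n-1\}$. Its \emph{load} is $w_e=\#A_e$. Pipes may overlap. For a finite family of pipes and $m>0$ we put
\[
F(m)=\sum_e|e|\min\{1,w_e/m\}.
\]
The family is \emph{admissible} if, for each $i$, the pipes carrying the label $i$ connect $P_i$ to $P_n$.
\end{definition}

From an admissible family we can select simple polygonal arcs $\lambda_i$. They form a network $L$ with $\theta\le\sum_ew_e\mathbf 1_e$. By subadditivity,
\begin{equation}\label{pipes}
\Hone(\{\theta\ge m\})\le F(m),\qquad I_\alpha(L)\le\sum_e|e|\,w_e^\alpha .
\end{equation}
We will pass between the two kinds of cost by the identity
\begin{equation}\label{mellin}
\int_0^\infty m^\gamma\min\{1,w/m\}\,\frac{dm}m=\frac{w^\gamma}{\gamma(1-\gamma)}\qquad(0<\gamma<1,\ w\ge0).
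\end{equation}

\begin{lemma}\label{collector}
Let $S$ be a $k$-dimensional cube, and let $s\ge k$, $s>1$. Let $z_1,\dots,z_N\in S$ be points, not necessarily distinct, with nonempty label sets $A_1,\dots,A_N$. There is a family of pipes, called a \emph{collector}, in which each $z_a$ is joined to $x_S$ by pipes carrying all the labels in $A_a$, and for which
\[
F(m)\le C_{k,s}\,\ell_S\,\nu(m)^{1-1/s},\qquad \nu(m)=\sum_{a=1}^N\min\{1,\#A_a/m\},\qquad\text{for all }m>0 .
\]
\end{lemma}

\begin{proof}
Subdivide $S$ dyadically down to a generation $g$ with $2^g\ge N$. If a subcube contains some of the points $z_a$, join its centre to the centre of its parent, and label this pipe by the union of the corresponding sets $A_a$. Join each $z_a$ to the centre of its cube of generation $g$, with labels $A_a$.

Generation $j$ contributes at most $C2^{-j}\ell_S\min\{2^{js},\nu\}$ to $F$. Splitting the sum over $j$ at $2^j=\nu^{1/s}$ gives $C\ell_S\nu^{1-1/s}$. The last pipes contribute at most $C\ell_S\nu/N\le C\ell_S\nu^{1-1/s}$, because $\nu\le N$.
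\end{proof}

\section{Configurations with large cost and small energy}\label{secex}

We superpose about $\log n$ grids, each of which is equally expensive to irrigate. The corresponding maps spread their energy over the same region, where the norm $\psi$ discounts it.

\begin{prop}\label{examples}
Let $d\ge2$ and $0<\alpha\le1-1/d$. For every $n\ge2$ there is a nonempty open set of configurations on which $\inf I_\alpha\ge c(\log n)^{1/d}\inf\HH$.
\end{prop}

\begin{proof}
By \eqref{dipole} we may assume that $n$ is large. The sources will lie in $[0,1)^d$ and the sink close to $-2e_d$.

\medskip\noindent\textbf{Step 1: the maps.} Write $x=(x',x_d)$ and let
\[
\Phi(x)=\big((2-|x|)_+\,x',\ \min\{|x|,2\}-1\big).
\]
This map is Lipschitz and equals $e_d$ for $|x|\ge2$. It vanishes only at $\pm e_d$, where it is smooth with $\det\nabla\Phi=\pm1$. Compose $\Phi/|\Phi|$ with an orientation-preserving similarity taking $P_i$ to $e_d$ and $P_n$ to $-e_d$. We obtain $u_i\in H_i$ with
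\[
|\nabla u_i(x)|\le C\big(|x-P_i|^{-1}+|x-P_n|^{-1}\big)\mathbf 1_B(x),
\]
where the ball $B$ depends only on $d$. Since $\sigma\alpha=d-1$, it follows that
\begin{equation}\label{HW}
\inf\HH\le CW+Cn^\alpha,\qquad W=\int_B\Big(\sum_{i<n}|x-P_i|^{-\sigma}\Big)^\alpha dx .
\end{equation}
The quantity $W$ makes sense when sources coincide. It depends continuously on the sources, because $\psi$ is at most the $\ell^1$ norm and $P\mapsto|\cdot-P|^{1-d}$ is continuous with values in $L^1(B)$.

Suppose that the sources sit at points $z$ with multiplicities $m_z\ge1$. We claim that
\begin{equation}\label{W}
W\le C\Big(\sum_zm_z^\beta\Big)^{1-1/d}\quad\text{if }\sigma>d,\qquad\quad W\le C(n\log n)^{1-1/d}\quad\text{if }\sigma=d .
\end{equation}
Let $t=(\sum_zm_z^\beta)^{1/d}$ and $\varrho_z=m_z^{1/\sigma}/t\in[1/t,1]$. Split each term $m_z|x-z|^{-\sigma}$ at $|x-z|=\varrho_z$. Use the subadditivity of $y\mapsto y^\alpha$ on the inner parts and Jensen's inequality on the outer parts. This gives
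\[
W\le C\sum_zm_z^\alpha\varrho_z+C\Big(\sum_zm_z\int_{B\setminus B(z,\varrho_z)}|x-z|^{-\sigma}dx\Big)^\alpha .
\]
The first sum equals $t^{d-1}$, since $\alpha+1/\sigma=\beta$. If $\sigma>d$, the second sum is at most $C\sum_zm_z\varrho_z^{d-\sigma}=Ct^\sigma$. If $\sigma=d$, then $t^d=n-1$ and the second sum is at most $Cn\log n$. This proves \eqref{W}.

\medskip\noindent\textbf{Step 2: the points.} For an integer $K$ put $M_j=2^{\sigma(K-j)}$. Generation $j$ refers to the dyadic subcubes of $[0,1)^d$ of side $2^{-j}$.
\begin{itemize}
\item If $\sigma>d$, put $\lceil M_j\rceil$ sources at the centre of every cube of generation $j$, for $j=0,\dots,K$.
\item If $\sigma=d$, put one source at the centre of every cube of generation $K$.
\end{itemize}
In both cases we have used at most $C_02^{\sigma K}$ sources, with $C_0=C_0(d,\alpha)$. Take the largest $K$ with $C_02^{\sigma K}\le n-1$, and put the remaining sources at the centre of the unit cube. Then $n\le C2^{\sigma K}$, $K$ is comparable to $\log n$, and
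\begin{equation}\label{star}
\text{every cube of generation $j\le K$ has at least $M_j$ sources in its interior.}
\end{equation}
If $\sigma>d$, then $\sum_zm_z^\beta\le C\sum_{j=0}^K2^{jd}2^{d(K-j)}+n^\beta\le CK2^{dK}$. So in both cases \eqref{W} gives $W\le CK^{1-1/d}2^{K(d-1)}$.

This bound, with a larger constant, and property \eqref{star} persist when the points are moved slightly. By \eqref{HW}, there is therefore a nonempty open set of configurations of distinct points on which \eqref{star} holds and
\begin{equation}\label{smallH}
\inf\HH\le CK^{1-1/d}\,2^{K(d-1)} .
\end{equation}

\medskip\noindent\textbf{Step 3: the cost.} Let $L$ be any network for such a configuration. Let $Q$ be a cube of generation $j\le K$, and let $0<m\le M_j$. The set $A$ of indices of the sources in $Q$ has $\#A\ge m$, so
\[
\min\{1,\theta/m\}\ge\frac1{\#A}\sum_{i\in A}\mathbf 1_{\lambda_i}.
\]
The sink is not in $3Q$, so each arc $\lambda_i$ with $i\in A$ has length at least $2^{-j}$ inside $3Q$. The $2^{jd}$ cubes $3Q$ overlap at most $3^d$ times. Hence
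\[
\int_L\min\{1,\theta/m\}\,d\Hone\ge3^{-d}\,2^{j(d-1)}\qquad\text{for }0<m\le M_j .
\]
By \eqref{mellin},
\begin{equation}\label{largeI}
I_\alpha(L)\ge c\sum_{j=0}^K2^{j(d-1)}\int_{M_{j+1}}^{M_j}m^{\alpha-1}dm\ge cK\,2^{K(d-1)} .
\end{equation}
Comparing with \eqref{smallH} proves the proposition.
\end{proof}

\section{From maps to networks}\label{secnet}

We fix $\bu\in H_1\times\dots\times H_{n-1}$. In Sections \ref{marked} and \ref{corona} we assume $d\ge3$.

\subsection{Marked cubes}\label{marked}

To a dyadic cube $Q$ we associate the closed box $\widehat Q=\overline Q\times[\ell_Q,2\ell_Q]\subset\R^{d+1}$. Two dyadic cubes are \emph{neighbours} if their boxes meet. This means that their closures meet and their sides differ by a factor of at most $2$. Each cube has at most $C$ neighbours.

Let $\zeta$ be a smooth probability density supported in $B(0,1/2)$, let $\zeta_t=t^{-d}\zeta(\cdot/t)$, and put $U_i(x,t)=(\zeta_t*u_i)(x)$.

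\begin{definition}
The cube $Q$ is \emph{marked by $i$} if $|U_i|\le1/2$ somewhere in $\widehat Q$. We let $A(Q)$ be the set of such $i$ and put $w(Q)=\#A(Q)$. The cube is \emph{marked} if $w(Q)\ge1$.
\end{definition}

\begin{lemma}\label{capacity}
If $Q$ is marked by $i$, then $\ell_Q\langle|\nabla u_i|\rangle_{3Q}\ge c$. Consequently, every marked cube satisfies
\[
w(Q)^{1/\sigma}\le C\,\ell_Q\langle G\rangle_{3Q},
\]
and for each $\tau>0$ there are only finitely many marked cubes of side at least $\tau$.
\end{lemma}

\begin{proof}
Let $(x,t)\in\widehat Q$ satisfy $|U_i(x,t)|\le1/2$, and let $b=\langle u_i\rangle_{3Q}$. We have $B(x,t/2)\subset3Q$ and $|u_i|=1$. Hence, by the Poincar\'e inequality,
\[
\tfrac12\le(1-|b|)+|U_i(x,t)-b|\le C\langle|u_i-b|\rangle_{3Q}\le C\ell_Q\langle|\nabla u_i|\rangle_{3Q}.
\]
Sum over $i\in A(Q)$, and use H\"older's inequality in the form $\sum_{i\in A(Q)}|\nabla u_i|\le w(Q)^{1-1/\sigma}G$. This gives the second assertion. It follows that, for a marked cube, $3Q$ meets the compact support of $G$ and $\ell_Q^{d-1}\le C\|G\|_{L^1}$. This gives the last assertion.
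\end{proof}

Fix a label $i$ and a number $\tau\in2^{\mathbb Z}$, and consider the cubes of side at least $\tau$ that are marked by $i$. The neighbour relation makes them into a finite graph, whose connected components we call \emph{clusters}. An \emph{itinerary} for $i$ is a finite sequence of consecutive moves of two kinds:
\begin{itemize}
\item a \emph{jump} from any point of $\R^d$ to any other, whose length is their distance;
\item a \emph{passage} from $x_Q$ to $x_{Q'}$, where $Q$ and $Q'$ have side $\tau$ and belong to the same cluster.
\end{itemize}

\begin{lemma}\label{itinerary}
Let $\eta>0$. If $\tau$ is small enough, then for each $i$ there is an itinerary from $P_i$ to $P_n$ whose jumps have total length less than $\eta$.
\end{lemma}

\begin{proof}
Fix $i$, and write $u=u_i$ and $U=U_i$. Let $\varphi(x)$ be the infimum of the total length of the jumps over all itineraries from $x$ to $P_n$. Then $\varphi$ is $1$-Lipschitz and $\varphi(P_n)=0$. Within each cluster, $\varphi$ takes the same value at the centres of all cubes of side $\tau$. We must show that $\varphi(P_i)\to0$ as $\tau\to0$.

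\medskip\noindent\textbf{Step 1: each cluster has degree zero.} Choose $\Pi\in C^\infty(\R^d;\R^d)$ with $\Pi(y)=y/|y|$ for $|y|\ge1/2$, and put $v_\tau=\Pi\circ U(\cdot,\tau)$. The $d$-form
\[
\Omega=(\Pi\circ U)^*(dy_1\wedge\dots\wedge dy_d)
\]
is closed. It vanishes where $|U|>1/2$, because there $\Pi\circ U$ takes values in the sphere. So in $\{t\ge\tau\}$ it is supported in the boxes of the clusters. Likewise, $\det\nabla v_\tau$ vanishes outside the cubes of side $\tau$ marked by $i$.

The unions of the boxes of different clusters are disjoint compact sets. Given a cluster, choose $\chi\in C_c^\infty(\R^{d+1})$ equal to $1$ near its boxes and to $0$ near those of the other clusters. Then $d(\chi\Omega)=0$ in $\{t\ge\tau\}$. By Stokes' theorem,
\begin{equation}\label{degree}
\int_E\det\nabla v_\tau\,dx=0,
\end{equation}
where $E$ is the union of the cubes of side $\tau$ in that cluster.

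\medskip\noindent\textbf{Step 2: few cubes of side $\tau$ are marked.} Let $N_\tau$ be the number of cubes of side $\tau$ marked by $i$, and let $Y_\tau$ be the union of their triples. By Lemma \ref{capacity} and Jensen's inequality, each of these cubes satisfies $\int_{3Q}|\nabla u|^{d-1}\ge c\tau$. Thus
\[
\tau N_\tau\le C\int_{Y_\tau}|\nabla u|^{d-1}dx .
\]
In particular $\tau N_\tau$ is bounded, so $|Y_\tau|\le C\tau^dN_\tau\to0$. The same inequality now shows that $\tau N_\tau\to0$.

\medskip\noindent\textbf{Step 3: conclusion.} On each set $E$ the function $\varphi$ differs from a constant by at most $C\tau$. Also $|\nabla v_\tau|\le C/\tau$. By \eqref{degree},
\[
\Big|\int\nabla\varphi\cdot jv_\tau\,dx\Big|=d\,\Big|\int\varphi\det\nabla v_\tau\,dx\Big|\le C\tau N_\tau .
\]
The maps $v_\tau$ are uniformly bounded, are constant outside a fixed ball, and converge to $u$ in $W^{1,d-1}_{\rm loc}$. Therefore $jv_\tau\to ju$ in $L^1(\R^d)$. By \eqref{jac},
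\[
\alpha_{d-1}\,\varphi(P_i)\le\|ju-jv_\tau\|_{L^1}+C\tau N_\tau\longrightarrow0 .\qedhere
\]
\end{proof}

From now on $\tau$ is fixed so that Lemma \ref{itinerary} holds with $\eta=\HH(\bu)/n$.

\subsection{A corona decomposition}\label{corona}

Laying a pipe along every chain of marked cubes would charge the same energy at many scales. We therefore group the cubes, and keep only the places where a chain enters or leaves a group.

For a dyadic cube $Q$ let
\[
a(Q)=\sup\{\langle G\rangle_{3R}:\ R\supset Q\text{ dyadic}\}.
\]
This number is positive and finite. It does not increase when $Q$ is replaced by an ancestor, and it tends to $0$ as $\ell_Q\to\infty$. The \emph{level} of $Q$ is the integer $k$ with $2^{k-1}<a(Q)\le2^k$. The \emph{root} of $Q$ is the largest dyadic cube that contains $Q$ and has the same level.

For a root $S$ of level $k$, put $\Lambda_S=2^k$ and let $\mathcal T(S)$ be the set of cubes with root $S$. The sets $\mathcal T(S)$ partition the dyadic cubes. By Lemma \ref{capacity},
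\begin{equation}\label{load}
w(Q)^{1/\sigma}\le C\Lambda_S\ell_Q\qquad\text{for every marked }Q\in\mathcal T(S).
\end{equation}

The roots of level $k$ are pairwise disjoint and lie in $\{\mathcal MG>2^{k-1}\}$, where $\mathcal M$ is the uncentred maximal operator over cubes. Since $d-1>1$, the Hardy--Littlewood theorem gives
\begin{equation}\label{maximal}
\sum_S\Lambda_S^{d-1}\ell_S^d\le\sum_{k\in\mathbb Z}2^{k(d-1)}\big|\{\mathcal MG>2^{k-1}\}\big|\le C\int(\mathcal MG)^{d-1}dx\le C\,\HH(\bu).
\end{equation}

\begin{definition}
A \emph{port} of $S$ is a marked cube $Q\in\mathcal T(S)$, of side at least $\tau$, which either has side exactly $\tau$ or has a neighbour outside $\mathcal T(S)$. The set of ports of $S$ is $\mathcal P(S)$.
\end{definition}

\begin{lemma}\label{packing}
For every root $S$,
\[
\sum_{Q\in\mathcal P(S)}\ell_Q^d\le C\ell_S^d\qquad\text{and}\qquad\sum_{Q\in\mathcal P(S)}w(Q)^\beta\le C\Lambda_S^d\ell_S^d .
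\]
\end{lemma}

\begin{proof}
Since $\beta=d/\sigma$, the second inequality follows from the first and \eqref{load}. The ports of side $\tau$ are disjoint subcubes of $S$, so it suffices to consider the other ports.

For a dyadic cube $R$, let $\mathcal B(R)$ be the set of dyadic cubes of side at most $2\ell_R$ whose closure meets $\partial R$. At most $C2^{j(d-1)}$ of them have side $2^{-j}\ell_R$. Hence $\sum_{Q\in\mathcal B(R)}\ell_Q^d\le C\ell_R^d$.

Let $S_1,S_2,\dots$ be the maximal dyadic subcubes of $S$ that are not in $\mathcal T(S)$. They are pairwise disjoint. By the monotonicity of $a$, none of their subcubes belongs to $\mathcal T(S)$. Suppose that $Q\in\mathcal T(S)$ has a neighbour $Q'\notin\mathcal T(S)$.
\begin{itemize}
\item If $Q'\not\subset S$, then either $Q'$ is disjoint from $S$, or $Q'$ is the parent of $S$ and $Q=S$. In both cases $Q\in\mathcal B(S)$.
\item If $Q'\subset S$, then $Q'\subset S_l$ for some $l$. Now $\ell_Q\le2\ell_{S_l}$, the closure of $Q$ meets that of $S_l$, and $Q\not\subset S_l$. So $Q\in\mathcal B(S_l)$.
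\end{itemize}
The sum over these cubes is thus at most $C\ell_S^d+C\sum_l\ell_{S_l}^d\le C\ell_S^d$.
\end{proof}

\begin{prop}\label{system}
Let $d\ge3$, and put $\nu_S(m)=\sum_{Q\in\mathcal P(S)}\min\{1,w(Q)/m\}$. There is an admissible family of pipes with
\[
F(m)\le C\sum_S\ell_S\,\nu_S(m)^{1-1/d}+\HH(\bu)\min\{1,1/m\}\qquad\text{for all }m>0 .
\]
\end{prop}

\begin{proof}
There are finitely many ports in all. We use three kinds of pipes.
\begin{enumerate}
\item[(a)] For each root $S$ that has ports, we take the collector of Lemma \ref{collector}, with $k=s=d$, for the points $x_Q$ and label sets $A(Q)$, $Q\in\mathcal P(S)$.
\item[(b)] For each port $Q$ and each neighbour $Q'$ of $Q$, we take the segment $[x_Q,x_{Q'}]$ with labels $A(Q)$.
\item[(c)] For each $i$, we take the jumps of the itinerary of Lemma \ref{itinerary}, with the single label $i$.
\end{enumerate}

To check admissibility, consider a passage in the itinerary for $i$. It comes from a chain of neighbouring cubes, all marked by $i$ and of side at least $\tau$, whose first and last cubes have side $\tau$. Cut the chain into maximal runs of consecutive cubes with the same root. The first and last cubes of a run with root $S$ are ports of $S$. Their centres are therefore joined through $x_S$ by pipes of type (a) carrying the label $i$. Consecutive runs are joined by a pipe of type (b) carrying the label $i$. So the family is admissible.

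The collector of $S$ contributes at most $C\ell_S\nu_S(m)^{1-1/d}$ to $F(m)$. By H\"older's inequality and Lemma \ref{packing}, the pipes of type (b) issuing from the ports of $S$ contribute at most
\[
C\sum_{Q\in\mathcal P(S)}\ell_Q\min\{1,w(Q)/m\}\le C\Big(\sum_{Q\in\mathcal P(S)}\ell_Q^d\Big)^{1/d}\nu_S(m)^{1-1/d}\le C\ell_S\,\nu_S(m)^{1-1/d}.
\]
The pipes of type (c) have load $1$ and total length at most $n\eta=\HH(\bu)$.
\end{proof}

\subsection{A direct estimate for large exponents}

At and above the critical exponent $1-1/d$, the flux bound \eqref{annulus} is all that we need.

\begin{prop}\label{large}
Let $d\ge2$ and $0<\alpha\le1$.
\begin{enumerate}
\item[(i)] For every configuration, $\inf I_\alpha\le C(\log n)^{1-\alpha}\inf\HH$.
\item[(ii)] If the points lie in an affine subspace of dimension $k\in\{d-1,d\}$ and $\alpha>1-1/k$, then $\inf I_\alpha\le C\inf\HH$.
\end{enumerate}
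\end{prop}

\begin{proof}
After a rigid motion we may assume that $P_n=0$ and that, in case (ii) with $k=d-1$, the subspace is $\{x_d=0\}$. Let $\mathcal W$ be the family of maximal dyadic cubes $R$ with $0\notin\overline{3R}$. These cubes partition $\R^d\setminus\{0\}$. We have $|x|\ge\ell_R$ on $R$ and $c\ell_R\le|x|\le C\ell_R$ on $2R$. In particular the cubes $2R$ have bounded overlap.

Let $\mu(Q)$ be the number of sources in $Q$. Let $\mathcal F$ be the family of dyadic cubes $Q$ with $\mu(Q)\ge1$ such that $Q\subset R$ and $\ell_Q\ge\ell_R/n$ for some $R\in\mathcal W$.

Send each source to the centre of the smallest cube of $\mathcal F$ containing it, then through the centres of the successive ancestors up to $R$, and then straight to $0$. The first moves of the sources in $R$ have total length at most $C\mu(R)\ell_R/n\le C\ell_R$. So \eqref{pipes} gives
\begin{equation}\label{dyadicsum}
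\inf I_\alpha\le C\sum_{Q\in\mathcal F}\ell_Q\,\mu(Q)^\alpha .
\end{equation}

For $P_i\in Q\in\mathcal F$, let $Y_{i,Q}=\{\ell_Q/4<|x-P_i|<\ell_Q/2\}\subset2Q$. Put
\[
h_Q=\Big(\sum_{i:\,P_i\in Q}\mathbf 1_{Y_{i,Q}}|\nabla u_i|^\sigma\Big)^\alpha .
\]
By Minkowski's inequality in $\ell^{1/\alpha}$ and \eqref{annulus}, $\int h_Q\,dx\ge c\,\ell_Q\mu(Q)^\alpha$. For fixed $i$ the annuli $Y_{i,Q}$ are disjoint, so $\sum_Qh_Q^{1/\alpha}\le G^\sigma$. Each point belongs to at most $C\log n$ of the cubes $2Q$ with $Q\in\mathcal F$. H\"older's inequality then gives
\[
\sum_{Q\in\mathcal F}h_Q\le C(\log n)^{1-\alpha}G^{d-1}.
\]
Integrating and using \eqref{dyadicsum} proves (i).

In case (ii), at most $2^{jk}$ subcubes of $R$ of side $2^{-j}\ell_R$ contain sources. By concavity, they contribute at most $2^{-j}2^{jk(1-\alpha)}\ell_R\mu(R)^\alpha$ to the sum in \eqref{dyadicsum}. This is summable in $j$. Therefore
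\[
\inf I_\alpha\le C\sum_{R\in\mathcal W\cap\mathcal F}\ell_R\mu(R)^\alpha\le C\sum_{R\in\mathcal W\cap\mathcal F}\int_{2R}h_R\,dx\le C\,\HH(\bu).\qedhere
\]
\end{proof}

\section{Proof of the main results}\label{secproof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{lorentz}]
The lower bounds in Theorem \ref{main} are \eqref{dipole} and Proposition \ref{examples}. For the rest, fix $\bu$ and let $L$ be a network selected from the family of Proposition \ref{system}.

\medskip\noindent\textbf{Step 1: the Lorentz inequality.} Let $0<\alpha<1-1/d$ and $r=d/(d-1)$, so that $\alpha r=\beta\in(0,1)$. By \eqref{mellin} and Lemma \ref{packing},
\[
\int_0^\infty\big(m^\alpha\nu_S(m)^{1-1/d}\big)^r\,\frac{dm}m=\int_0^\infty m^\beta\nu_S(m)\,\frac{dm}m=\frac1{\beta(1-\beta)}\sum_{Q\in\mathcal P(S)}w(Q)^\beta\le C(\Lambda_S\ell_S)^d .
\]
Combine \eqref{pipes}, Proposition \ref{system}, the triangle inequality in $L^r(dm/m)$, and \eqref{maximal}. We obtain
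\[
I_{\alpha,r}(L)\le C\sum_S\ell_S(\Lambda_S\ell_S)^{d-1}+C\,\HH(\bu)\le C\,\HH(\bu).
\]

\medskip\noindent\textbf{Step 2: the range $0<\alpha<1-1/d$.} Let $r\in[1,d/(d-1)]$. For any network, $\Hone(\{\theta\ge m\})$ is constant for $0<m\le1$ and vanishes for $m\ge n$. The part of the integral defining $I_{\alpha,1}$ over $(0,1)$ is therefore at most $CI_{\alpha,r}$. Applying H\"older's inequality on $(1,n)$, we get
\[
I_\alpha\le C(\log n)^{1-1/r}\,I_{\alpha,r}.
\]
With $r=d/(d-1)$, Step 1 now gives $\Gamma(n)\le C(\log n)^{1/d}$. If the Lorentz inequality held with a smaller $r$, we would get $\Gamma(n)=o((\log n)^{1/d})$, contrary to Proposition \ref{examples}. This completes the proof of Theorem \ref{lorentz}.

\medskip\noindent\textbf{Step 3: the Steiner problem.} If $\alpha=0$, then $\beta=0$, and Lemma \ref{packing} says that $\nu_S(1)=\#\mathcal P(S)\le C(\Lambda_S\ell_S)^d$. Hence, by Proposition \ref{system} and \eqref{maximal},
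\[
\Hone(L)\le F(1)\le C\sum_S\Lambda_S^{d-1}\ell_S^d+\HH(\bu)\le C\,\HH(\bu).
\]

\medskip\noindent\textbf{Step 4: the range $\alpha\ge1-1/d$.} For $\alpha=1-1/d$ use Proposition \ref{large}(i). For $\alpha>1-1/d$ use Proposition \ref{large}(ii) with $k=d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{flat}]
The upper bound is \eqref{dipole}. The lower bound follows from Theorem \ref{main} if $\alpha=0$, and from Proposition \ref{large}(ii) with $k=d-1$ if $\alpha\ge1-1/d$.

Let $0<\alpha<1-1/d$, and choose $s\in[d-1,d)$ with $\alpha<1-1/s$. We may assume that the hyperplane is $\{x_d=0\}$. Let $\pi$ be the orthogonal projection onto it. We modify the family of Proposition \ref{system}, and estimate the sum $\sum_e|e|w_e^\alpha$ in \eqref{pipes}.

Replace the pipes of types (b) and (c) by their projections, which are no longer than they are. Those of type (c) cost at most $\HH(\bu)$. By \eqref{load} and Lemma \ref{packing}, those of type (b) issuing from the ports of $S$ cost at most
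\[
C\sum_{Q\in\mathcal P(S)}\ell_Q\,w(Q)^\alpha\le C\Lambda_S^{d-1}\sum_{Q\in\mathcal P(S)}\ell_Q^d\le C\Lambda_S^{d-1}\ell_S^d .
\]

Replace the collector of $S$ by several collectors in the $(d-1)$-dimensional cube $\pi(S)$, one for each $j\ge0$. The $j$-th collector serves the points $\pi(x_Q)$, where $Q$ ranges over the ports of side $2^{-j}\ell_S$. All these collectors end at $\pi(x_S)$, so the new family is admissible.

There are at most $2^{jd}$ ports of side $2^{-j}\ell_S$. By \eqref{load}, each has $w(Q)\le w_j:=C(2^{-j}\Lambda_S\ell_S)^\sigma$. By Lemma \ref{collector} and \eqref{mellin}, the $j$-th collector costs at most
\[
C\ell_S\int_0^\infty m^\alpha\big(2^{jd}\min\{1,w_j/m\}\big)^{1-1/s}\,\frac{dm}m\le C\ell_S\,2^{jd(1-1/s)}w_j^\alpha\le C\,2^{-j(d/s-1)}\Lambda_S^{d-1}\ell_S^d .
\]
The integral converges because $0<\alpha<1-1/s$, and the sum over $j$ converges because $s<d$. Summing over $S$ with \eqref{maximal} gives $\inf I_\alpha\le C\,\HH(\bu)$.
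\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The two inequalities in (i) follow from Theorem \ref{main}, since $\inf\MM=\inf I_\alpha$. A calibration would give $\inf\EE=\alpha_{d-1}\inf\MM$ by \cite[Theorem 1]{BLMO}, which is impossible on the open set once $n$ is large.

For (ii), by \eqref{chain} we may assume that $n$ is large. Take the configuration of Proposition \ref{examples} in $\R^{d-1}$, and regard $\R^{d-1}$ as a hyperplane in $\R^d$. A normal current in the hyperplane is also a competitor in $\R^d$. So \eqref{nuclear} and \eqref{smallH}, applied in dimension $d-1$, give
\[
\inf\NN\le CK^{1-1/(d-1)}\,2^{K(d-2)} .
\]
The proof of \eqref{largeI} applies to networks in $\R^d$, with $3Q\times\R$ in place of $3Q$, and gives $\inf I_\alpha\ge cK2^{K(d-2)}$. By Theorem \ref{flat}, $\inf\EE\ge c\inf I_\alpha$. Since $K$ is comparable to $\log n$, the result follows.
\end{proof}

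\begin{remark}
In the plane, Propositions \ref{examples} and \ref{large} show that the conclusion of Theorem \ref{main} holds for $\alpha\ge1/2$. For $d=2$ and $0<\alpha<1/2$ they give only
\[
c(\log n)^{1/2}\le\Gamma(n)\le C(\log n)^{1-\alpha},
\]
and we do not determine the order there, because \eqref{maximal} is not available. Corollary \ref{cor} concerns energies comparable to $\HH$ uniformly in $n$. We make no claim about suitably related energies without this property.
\end{remark}

\end{document}
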